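# Price of the Safe Seed in Linear Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best-arm identification under a stage-wise linear safety constraint starts from a *seed*, an amplitude $\bar\gamma$ at which every arm is known to be safe. We determine how the sample complexity must depend on the seed, beyond a term logarithmic in the true size of the safety parameter. The optimal dependence is $\log(1/\bar\gamma)$ if no unsafe pull is tolerated, $\log\log(1/\bar\gamma)$ if one is, and $\log^*(1/\bar\gamma)$ if two are. Each further unsafe pull moves one level down the inverse Ackermann hierarchy, until their number reaches the dimension $d$. The seed can also be dropped entirely. The optimal mean number of unsafe pulls is then $1+\frac12+\dots+\frac1d$ on the worst arm set, and a linear program gives it to within $0.35$ on every symmetric arm set. The lower bounds hold for randomized adaptive algorithms.

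## 1 Introduction

In best-arm identification (BAI) for linear bandits, an agent samples feature vectors until it can name one with nearly maximal mean reward (Soare et al., 2014). Shang et al. (2023) add a requirement that arises in dose finding and power allocation. The agent also chooses the amplitude of each pull, and an unknown linear safety signal must stay above a threshold at every round.

Their algorithm begins with forced exploration at a known safe amplitude $\bar\gamma$. The prescribed length of this phase grows at least like $\bar\gamma^{-2}$. They regard such prior knowledge as necessary and leave lower bounds open. Since $\bar\gamma$ is chosen before any data exist, it may be far too cautious. We ask how far the dependence on it can be reduced.

The answer depends on the exact number of unsafe pulls allowed. Write $\bar\gamma=2^{-B}$. With none, the agent can double the amplitude $B$ times. With one, it can try $2^{-B/2},2^{-B/4},\dots$ and step back after the first violation. With more, a recursion appears. A violation at amplitude $2^{-y}$ proves that the safety parameter has size at least $2^y$, and this entitles the agent to about $y$ further trials in a finer search. We show that this recursion is optimal.

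| Unsafe pulls | Dependence on the seed | Source |
|---|---|---|
| 0 | polynomial in $1/\bar\gamma$ | Shang et al. (2023) |
| 0 | $2^{O(\sqrt{\log(1/\bar\gamma)})}$, orthogonal arms | Wang et al. (2022) |
| 0 | $\Theta(\log(1/\bar\gamma))$ | Corollary 3 |
| 1 | $\Theta(\log\log(1/\bar\gamma))$ | Corollary 3 |
| 2 | $\Theta(\log^*(1/\bar\gamma))$ | Corollary 3 |
| any $v<d$ | level $v$ of the inverse Ackermann hierarchy | Corollary 3 |
| $d$ | none | Theorem 1 |

**Contributions.** (i) We prove the matching bounds in the table for every arm set, at small enough error probability. (ii) We show that a sample complexity independent of $\bar\gamma$ costs about $\min\{\alpha(B),\ln\kappa\}$ unsafe pulls, where $\alpha$ is the inverse Ackermann function and $\kappa\in[1,d]$ is a covering number of the arms. (iii) We determine what is possible with no seed.

**Outline.** Section 2 reviews related work and Section 3 states the model. Section 4 gives the algorithm and the results, and Section 5 works out examples. Proofs are in the appendices.

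## 2 Related Work

**Best-arm identification with safety constraints.** The closest works are Shang et al. (2023), whose model we use, and Wang et al. (2022), who treat orthogonal arms. The lower bound of Wang et al. lets the learner query any safe amplitude, so it does not involve the seed. Camilleri et al. (2022) and Das et al. (2026) prove lower bounds when only the recommendation must be safe.

**Regret minimization with constraints.** Hutchinson et al. (2024) obtain a seed from a known norm bound and enlarge certified amplitudes in phases. Our escalation routine follows this idea and that of Wang et al. Pacchiano et al. (2024) bound the regret from below in terms of the slack of a known safe action. Gangrade et al. (2024) allow violations and control their cumulative size. To our knowledge, no earlier work relates the number of violations to the dependence on the seed.

**Search over unknown scales.** Slowly growing functions appear in unbounded search (Bentley and Yao, 1976), and the inverse Ackermann hierarchy governs range queries (Yao, 1982; Alon and Schieber, 1987). Carmon and Hinder (2024) prove a double-logarithmic price for an unknown scale in stochastic optimization, analogous to our case of one unsafe pull. Gravin et al. (2023) use widely spread values to make numerical information useless to an online algorithm. We also borrow the theory of records (Rényi, 1962) and the multishift coupling of Wilson (2000).

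## 3 Problem Formulation

We write $[n]=\{1,\dots,n\}$ and $H_n=\sum_{i\le n}1/i$. The $i$-th iterate of $f$ is $f^{\circ i}$, and $s_\pm=\max\{\pm s,0\}$.

### 3.1 Safe best-arm identification

The arm set $\mathcal X$ consists of $K$ nonzero vectors spanning $\mathbb R^d$. Let $\|z\|_{\mathcal X}=\max_{x\in\mathcal X}|x^\top z|$. At each round the agent picks $x\in\mathcal X$ and $\gamma\in[0,1]$. It observes $\gamma x^\top\theta$ and $\gamma x^\top\mu$, each with independent $\mathcal N(0,\sigma^2)$ noise. We call $\log_2(1/\gamma)$ the *depth* of the pull.

We normalize so that $\|\theta\|_{\mathcal X}\le1$ and so that $\gamma x$ is *safe* when $\gamma x^\top\mu\ge-1$. The agent is promised that every arm is safe at amplitude $\bar\gamma=2^{-B}$. The case $B=\infty$ means that there is no promise.

Fix $\varepsilon,\delta\in(0,1/2)$. An algorithm is *correct* if, on every instance satisfying the promise, with probability at least $1-\delta$ it stops and returns a safe action within $\varepsilon$ of the best safe reward.

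### 3.2 Samples and unsafe pulls

The true scale of an instance is
$$b(\mu)=\log_2\max\{1,\|\mu\|_{\mathcal X}\}.$$
An algorithm has *budget* $T$, a positive nondecreasing function, if its stopping time satisfies $\mathbb E\tau\le T(b(\mu))$ on every instance. The function $T$ may depend on all known quantities, including $B$. For budgets $C(b+S)$ we take $C\ge1$ and an integer $S\ge2$.

Let $N$ be the number of unsafe pulls. An algorithm is *$v$-safe* if $\mathbb P(N>v)\le\delta$ on every instance. We also use
$$U=\sup_{\theta,\mu}\sum_{i\ge1}\big(\mathbb P(N\ge i)-\delta\big)_+ .$$
This is the worst-case mean of $N$ when the worst $\delta$-fraction of runs is counted as zero. Lower bounds on $U$ therefore apply to $\sup\mathbb EN$. The usual stage-wise requirement is $0$-safety, or equivalently $U=0$.

### 3.3 Two measures of complexity

**The Ackermann hierarchy.** For integers $\ell\ge2$, set
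$$A_0(\ell)=2\ell,\qquad A_{v+1}(\ell)=A_v^{\circ\ell}(\ell).$$
These functions increase in both arguments. Their inverses are
$$\alpha_v(B)=\min\{\ell\ge2:A_v(\ell)\ge B\},\qquad \alpha(B)=\min\{v\ge0:A_v(2)\ge B\}.$$
Thus $\alpha_0(B)\sim B/2$, $\alpha_1(B)\sim\log_2B$ and $\alpha_2(B)\sim\log^*B$.

**The covering number.** A *cover* is a weight function $w:\mathcal X\to[0,\infty)$ that puts weight at least $1$ outside every proper linear subspace. Write $|w|$ for its total weight, and let
$$\kappa=\min\{|w|:w\text{ is a cover}\},\qquad k=\lfloor\kappa\rfloor .$$
It suffices to check the hyperplanes spanned by arms, so this is a finite linear program. The indicator of a basis is a cover, so $1\le\kappa\le d$.

Let $\lambda=\lambda(w)$ be the least nonnegative integer with this property: whenever an arm is a combination of independent arms from the support of $w$, the coefficients have $\ell_1$-norm at most $2^\lambda$. For a basis of maximal volume, Cramer's rule gives $\lambda\le\lceil\log_2d\rceil$.

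Finally, let
$$F(n,\kappa)=n\,(1-\kappa^{-1/n}),\qquad F(0,\kappa)=0.$$
This function is nondecreasing and 1-Lipschitz in each of $n$ and $\ln\kappa$. It lies between $(1-1/e)\min\{n,\ln\kappa\}$ and $\min\{n,\ln\kappa\}$.

## 4 Best-Arm Identification with Few Unsafe Pulls

The algorithm first searches for a better seed. It then escalates all arms from that seed and identifies the best one.

### 4.1 Escalation

Set
$$q=\frac{\delta}{12K},\qquad m=\lceil128\sigma^2\ln(2/q)\rceil,\qquad\beta=1+\sigma\sqrt{2\ln(2/q)}.$$

We use the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1). A finite set of actions spanning dimension $d'$ carries a distribution $\zeta$, supported on at most $d'(d'+1)/2$ points, whose second-moment matrix $\Sigma$ satisfies $a^\top\Sigma^{+}a\le d'$ for every action $a$.

A *batch* pulls each action $\lceil d'm\,\zeta(a)\rceil$ times. Its least-squares estimates of the action means have centered Gaussian errors of variance at most $\sigma^2/m$. It costs at most $dm+d^2$ pulls, and exactly $m$ for a single action.

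Each arm $x$ carries a depth $z_x$ and may become *stalled*. Below, $\phi(s)$ is either $|s|$ or $s_-$.

> **Climb$(\mathcal Y,y,\phi)$.** An arm $x\in\mathcal Y$ is active if $z_x>y$ and it is not stalled. While some arm is active, run a batch on the active actions $2^{-z_x}x$. For each active $x$, let $\bar s$ be the average of its safety estimates at its current depth.
> - If $\phi(\bar s)\le3/8$, decrease $z_x$ by one.
> - Otherwise, if $x$ has spent $z_x$ batches at this depth, stall it.

### 4.2 Searching for a seed

The search uses an ordered basis $x_1,\dots,x_d$ and the following test of the amplitude $2^{-y}$.

> **Check$(y)$.** For $x=x_1,\dots,x_d$ in turn:
> 1. If $x$ is not stalled and $z_x>y-\lambda$, *probe* it: pull $2^{-y}x$ once and observe the safety signal $s$. Set $z_x\leftarrow\min\{z_x,\ y+\lceil\log_2(|s|+\beta)\rceil\}$ and run Climb$(\{x\},y-\lambda,|\cdot|)$.
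> 2. If $z_x>y-\lambda$, return *failure*.
>
> If no arm caused a failure, return *success*.

> **Algorithm 1.** Input: a cover $w$, an integer $\ell$, and either an integer $v$ or the flag *seedless*.
> 1. Draw arms independently from $w/|w|$, keeping those outside the span of earlier draws, until a basis $x_1,\dots,x_d$ is obtained. If $\mathcal X=-\mathcal X$, give each $x_i$ an independent random sign. Set all depths to $\infty$.
> 2. In seedless mode, let $v$ be the first of $0,1,2,\dots$ for which Check$(A_v(\ell))$ succeeds.
> 3. For $r=v,\dots,1$: run Check$(A_{r-1}^{\circ i}(2\ell))$ for $i=\ell-1,\dots,0$ until one fails. If none fails, go to Step 4. Otherwise replace $\ell$ by the depth that failed.
> 4. Clear all stalls and estimates. Set $z_x=2\ell$ for every arm and run Climb$(\mathcal X,0,(\cdot)_-)$. Let $g_x=2^{-z_x}$.
> 5. Run one batch on $\{g_xx\}$ with $\lceil4m/\varepsilon^2\rceil$ in place of $m$, obtaining reward estimates $\hat r_x$ and safety estimates $\hat s_x$. Let $\hat t_x=1/\max\{g_x,\ \varepsilon/16-\hat s_x\}$. Return the action $\hat t_xg_xx$ that maximizes $\hat t_x\hat r_x$, or $0$ if this maximum is negative.

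### 4.3 Analysis

Let $\overline p=1/2$ if $\mathcal X$ is symmetric, meaning $\mathcal X=-\mathcal X$, and $\overline p=1$ otherwise. Let $\underline p=1$ if $\mathcal X$ is a basis, and $\underline p=1/2$ otherwise. The two constants agree for symmetric sets and for bases.

**Theorem 1 (upper bound).** *Run Algorithm 1 with $\ell\ge\max\{2,\lambda\}$, either with $A_v(\ell)\ge B$ or in seedless mode. It is correct, and*
$$\mathbb E\tau=O\Big(d\,(d+m\Lambda)\,\big(b(\mu)+\ell\big)+\frac{dm}{\varepsilon^2}\Big),\qquad\Lambda=\lambda+1+\log_2(1+\beta+\sigma),$$
*with an absolute implied constant.*

*(a) With input $v$, it is $\min\{v,d\}$-safe and $U\le\overline p\,(1+F(v,|w|))$.*

*(b) In seedless mode, $N\le\min\{d,\ 2\alpha(b(\mu)+\lambda+2)\}$ with probability at least $1-\delta$. Moreover $U\le\overline p\,(1+\ln|w|)$, and $U\le\overline pH_d$ if $w$ is the indicator of a basis. For symmetric $\mathcal X$, $\mathbb P(N=0)\ge1/(2\sqrt{|w|})-\delta$.*

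For the lower bound, let $\mathcal H$ contain one normal $h$, with $\|h\|_{\mathcal X}=1$, for each hyperplane spanned by arms. Let $J=|\mathcal H|$, let $h_0$ be the smallest nonzero value of $|h^\top x|$, and set
$$\sigma_0=\min\{1,\sigma\},\qquad W=\Big\lceil\log_2\frac{2KJ}{\delta h_0\sigma_0}\Big\rceil .$$

A *record* of a sequence is a term strictly larger than all earlier terms. Given a law $Q$ on $[n]$, take $k$ independent draws and mark each record independently with probability $\underline p$. Let $R_Q$ be the number of marked records.

**Theorem 2 (lower bound).** *Let $n\ge1$ and consider a correct algorithm with budget $T$. Assume one of the following.*

- *(i) $T(b)=C(b+S)$ and $B\ge A_{n-1}(c^2S)$, where $c=\lceil8nCW/\delta\rceil$.*
- *(ii) $T(b)=A_j(\lceil b\rceil+S)$ for integers $j\ge1$, $S\ge2$, and $B\ge A_{n+j+1}\big(S+2W+\lceil\log_2(4n/\delta)\rceil\big)$.*
- *(iii) $B=\infty$.*

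*Then the following hold, using only instances with $\theta=0$ and $b(\mu)\le B$.*

*(a) For every law $Q$ on $[n]$, there is a prior under which $\mathbb P(N\ge i)\ge\mathbb P(R_Q\ge i)-5\delta$ for all $i$. In particular,*
$$U\ge\underline p\,\big(F(n,k)-\tfrac14\big)-6\delta\min\{n,k\}.$$

*(b) If $n\le d$, some instance has $\mathbb P(N\ge n)\ge2^{-n}n^{-J}-5\delta$.*

The proof also applies when the promise is the norm bound $\|\mu\|_{\mathcal X}\le1/\bar\gamma$. Case (ii) shows that far more generous budgets, such as polynomials in $\|\mu\|_{\mathcal X}$, shift the threshold by only a bounded number of levels.

**Corollary 3 (the hierarchy).** *Fix $\mathcal X,\sigma,\varepsilon$, an integer $0\le v<d$, and $\delta<2^{-d}d^{-J}/6$. There is a correct $v$-safe algorithm with budget $O(b+\alpha_v(B))$. Conversely, for every fixed $C$, a correct $v$-safe algorithm with budget $C(b+S)$ must have $S=\Omega(\alpha_v(B))$. The implied constants do not depend on $B$.*

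*If $\mathcal X$ is a basis and $d\ge(4v+4)^{v+1}$, the same holds for every $\delta<1/12$.*

**Corollary 4 (a budget independent of the seed).** *Let $n=\alpha(B)$. There is a correct algorithm whose budget is linear in $b$ and independent of $B$, with*
$$U\le\overline p\,F(n,\kappa)+1.$$
*Conversely, suppose $6\delta\min\{n,k\}\le1$. Every correct algorithm with budget $C(b+S)$ such that $\alpha(c^2S)\le n-2$, with $c$ as in Theorem 2, has*
$$U\ge\underline p\,F(n,\kappa)-3.$$

When the other parameters are fixed, the condition on $c^2S$ holds for all large $B$.

**Corollary 5 (no seed).** *Let $B=\infty$, and consider correct algorithms with any finite budget. The optimal value of $U$ satisfies*
$$\underline pH_k-6k\delta\ \le\ \inf U\ \le\ \overline p\min\{H_d,\ 1+\ln\kappa\}.$$
*As $\delta\to0$, it tends to $H_d$ for a basis, and the bounds differ by less than $0.35$ for every symmetric set. For symmetric sets, the best worst-case probability of making no unsafe pull lies between $\frac1{2\sqrt\kappa}-\delta$ and $\frac1{\sqrt{\pi k}}+5\delta$.*

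## 5 Illustrations

**The usual hard instance.** Shang et al. experiment with the arms $e_1,e_2,e_3$ and $(\cos\omega,\sin\omega,0)$. For small $\delta$, tolerating $0,1,2$ or $3$ unsafe pulls on this set gives an optimal seed term of order $\log(1/\bar\gamma)$, $\log\log(1/\bar\gamma)$, $\log^*(1/\bar\gamma)$ or $1$, respectively.

**Impact of the seed.** Since $A_2(2)=2048$, two unsafe pulls allow the smallest admissible $\ell$ for every $\bar\gamma\ge2^{-2048}$, in any dimension. No constant works for all seeds and dimensions. Take the canonical basis with $d=n^n$, $B=A_n(2)$ and $\delta=1/(6n)$. For large $n$, every correct algorithm with budget $\mathrm{poly}(d)\,(b+2)$ has $U\ge n-4$, while Algorithm 1 is $n$-safe.

**Impact of the geometry.** With no seed and $\delta\to0$, Corollary 5 gives the following values.

| Arm set | $\kappa$ | Optimal $U$ |
|---|---|---|
| $\{e_1,\dots,e_d\}$ | $d$ | $H_d$ |
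| $\{\pm e_1,\dots,\pm e_d\}$ | $d$ | $H_d/2$ |
| $\{\pm1\}^d$, $d\ge2$ | $2$ | between $0.75$ and $0.85$ |

For the last row, a hyperplane contains at most half of the vertices, so $\kappa\le2$. No vertex lies outside both hyperplanes $x_1=x_2$ and $x_1=-x_2$, so $\kappa\ge2$.

## 6 Conclusion

The cost of a cautious seed follows the inverse Ackermann hierarchy, one level for each tolerated unsafe pull. The cost of having no seed is a count of records.

For arm sets that are neither symmetric nor a basis, our bounds on $U$ differ by a factor of two. We have not optimized the dependence of the sample complexity on $d$ and $\delta$. We also count violations without weighing them, and those forced by the lower bound can be very large.

## A Proof of Theorem 1

Write $b=b(\mu)$ and $b_x=\log_2|x^\top\mu|\in[-\infty,b]$. Let $\ell_0$ be the input value of $\ell$. Steps 1–3 form the first phase and Step 4 forms the second. A probe of $x$ at depth $y$ is *oversized* if $y<b_x$. Every unsafe probe is oversized.

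### A.1 The good event

A *visit* is the stay of an active arm $x$ at one depth $z\ge1$ during Climb. Its *load* is $\phi(2^{-z}x^\top\mu)$. The visit is *light* if the load is at most $1/4$, *heavy* if it exceeds $1/2$, and *medium* otherwise.

Condition on the history at the start of a visit, and pad its estimation errors with zeros after it ends. The average of the first $r$ errors is sub-Gaussian with variance proxy $\sigma^2/(mr)$. It exceeds $1/8$ in absolute value with probability at most $2(q/2)^r\le q^r$. Since $\phi$ is 1-Lipschitz, we obtain two facts.

- **(F1)** A light visit lasts at most $1+2q$ batches in expectation, and stalls with probability at most $q^z$.
- **(F2)** A heavy visit ends without stalling with probability at most $\sum_{r\ge1}q^r\le2q$.

Within a phase, depths only decrease. Each arm therefore visits each depth at most once and has at most one medium visit.

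Let $\mathcal E$ be the event that:

- no light visit stalls, and every heavy visit stalls;
- the first oversized probe of each basis arm has noise at most $\beta$ in absolute value;
- all estimates in Step 5 are accurate to $\varepsilon/16$.

The first condition fails with probability at most $4q$ per arm and phase, since a stall ends that arm's visits. The other two fail with probability at most $dq$ and $2Kq$. Hence $\mathbb P(\mathcal E^c)\le11Kq\le\delta$.

### A.2 Correctness

Work on $\mathcal E$. In the first phase, $z_x\ge b_x$ always holds. Indeed, a probe that is not oversized proposes a depth at least $y\ge b_x$. The first oversized probe of $x$ has $|s|+\beta\ge2^{b_x-y}$. Climb decreases the depth only from a load of at most $1/2$. After an oversized probe the arm cannot reach $y-\lambda<b_x$, so it stalls and is never probed again.

This has three consequences.

- **(C1)** The only unsafe pulls of the first phase are oversized probes. There is at most one per basis arm, and each makes its check fail.
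- **(C2)** If Check$(y)$ succeeds, every basis arm has $b_x\le y-\lambda$. Hence $b\le y$.
- **(C3)** If Check$(y)$ fails, some arm has stalled in a medium or heavy visit at a depth above $y-\lambda$. Hence $y<b+\lambda+2$.

At the start of iteration $r$ of Step 3, every arm is safe at depth $A_r(\ell)$. Initially this follows from the promise, or from (C2) in seedless mode. Suppose the first failure occurs at $y=A_{r-1}^{\circ i}(2\ell)$. Then $A_{r-1}(y)$ either passed its check or, when $i=\ell-1$, is at least $A_r(\ell)$. This preserves the invariant. If no check fails, depth $2\ell$ passed. In all cases Step 4 starts from a safe depth.

Step 4 keeps every load at most $1$, so Steps 4 and 5 make no unsafe pull. Each arm ends at depth $0$ or with load above $1/4$. Its largest safe amplitude is therefore $t_xg_x$, where
$$t_x=1/\max\{g_x,\,-g_xx^\top\mu\}\in[1,4].$$
We have $1/t_x\le1/\hat t_x\le1/t_x+\varepsilon/8$, so $(1-\varepsilon/2)t_x\le\hat t_x\le t_x$. Thus all candidates in Step 5, including $0$, are safe, and one is within $\varepsilon/2$ of the optimum. Their rewards are estimated to within $\varepsilon/4$, so the output is $\varepsilon$-optimal.

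### A.3 Sample complexity

Here we do not assume $\mathcal E$. Let $Z$ be the largest depth of a stall in the first phase, or $0$ if there is none. Medium and heavy visits have depth below $b+2$. By (F1),
$$\mathbb EZ\le b+2+d\sum_{z\ge1}zq^z\le b+3.$$

Every failed check has depth below $Z+\lambda\le Z+\ell_0$. Step 2 therefore makes at most $Z+\ell_0$ checks. In Step 3, successive values of $\ell$ at least double and never exceed $Z+\ell_0$. So Step 3 makes at most $2(Z+\ell_0)$ checks, and Step 4 starts at a depth $u\le2(Z+\ell_0)$.

After a probe with noise $\epsilon$,
$$z_x\le\max\{y,b_x\}+1+\log_2(1+\beta+|\epsilon|).$$
The light visits of the ensuing Climb have depth at least $\max\{y,b_x\}-\lambda+1$. By Jensen's inequality, their conditional expected number is at most $\Lambda$. Probes and light visits in the first phase thus cost at most $3d(b+3+\ell_0)(1+2m\Lambda)$ pulls in expectation. By (F2), each arm has at most two heavy visits in expectation, so the other visits cost at most $3dm(b+2)$.

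In Step 4 every visit lasts at most $u$ batches. For any one arm, the first batches of its light visits, its medium visit and its first heavy visit take at most $3u$ batches in total. By (F1) and (F2), its remaining batches number at most $2qu+4qu$ in expectation. Arms are processed simultaneously, so Step 4 takes at most $3u+6Kqu\le4u$ batches in conditional expectation.

Each batch costs at most $dm+d^2$, and Step 5 costs $O(dm/\varepsilon^2+d^2)$. Summing gives the stated bound.

### A.4 Counting unsafe pulls

Work on $\mathcal E$. By (C1), $N$ is at most $d$ and at most the number of failed checks. Step 3 has at most $v$ failures. In seedless mode Step 2 has $v$ more, and (C3) gives $v\le\alpha(b+\lambda+2)$. This proves the high-probability bounds.

For integers $0\le y<b$, define
$$V(y)=\operatorname{span}\{x\in\operatorname{supp}w:\ b_x\le y-\lambda\}.$$
Every arm in $V(y)$ has $b_x\le y$, so these are nested proper subspaces. An oversized probe at depth $y$ is made on an arm outside $V(y)$. All earlier basis arms passed that check, so they lie in $V(y)$. The probed arm is therefore, up to sign, the first draw of Step 1 outside $V(y)$.

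The relevant subspaces belong to a deterministic chain $V_1\subseteq\dots\subseteq V_s$. In seedless mode, take all the $V(y)$. With input $v$, we can take $s\le v$, as follows. Consider the execution of Step 3 in which Check$(y)$ fails exactly when $y<b$. It is deterministic and has at most $v$ failures. By (C2), the real execution follows it until a check fails at some $y\ge b$. All later checks have depth at least $2y$ and make no oversized probe. If the chain is empty then $N=0$, so assume $s\ge1$.

We now compute under the unconditional law of Step 1. Let $f_i$ be the first draw outside $V_i$, and let $\Omega_i\in[1,|w|]$ be the weight outside $V_i$. Given which of the events $\{f_j\ne f_{j+1}\}$ with $j<i$ occur, $f_i$ has law $w$ conditioned outside $V_i$. This follows by induction, since $f_i$ is either $f_{i-1}$ conditioned outside $V_i$ or the first such arm among fresh draws.

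The events $\{f_i\ne f_{i+1}\}$ are therefore independent, with probabilities $1-\Omega_{i+1}/\Omega_i$. By the AM–GM inequality, the expected number of distinct $f_i$ is
$$1+\sum_{i<s}\Big(1-\frac{\Omega_{i+1}}{\Omega_i}\Big)\le1+F(s-1,|w|)\le1+\ln|w|.$$
For the indicator of a basis, the $\Omega_i$ are integers and each summand is at most $H_{\Omega_i}-H_{\Omega_{i+1}}$. The total is then at most $H_d$.

On $\mathcal E$, $N$ is at most the number of distinct $f_i$ whose signed version has $x^\top\mu<0$. For symmetric sets, the independent signs halve the expectation. This proves the bounds on $U$. Finally, for symmetric sets the probability that none is negative is at least
$$\frac12\prod_{i<s}\frac{1+\Omega_{i+1}/\Omega_i}{2}\ \ge\ \frac12\sqrt{\frac{\Omega_s}{\Omega_1}}\ \ge\ \frac1{2\sqrt{|w|}}.\qquad\square$$

## B Proof of Theorem 2

We hide $n$ scales in nested random windows of depths. Each window is drawn from more candidates than the algorithm can afford to inspect, given the scales it has seen. With high probability, every pull is then either too faint to be informative or too strong for all the unseen scales.

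### B.1 Windows

For integers $a\ge0$, define
$$M(a)=\Big\lceil\frac{4n\,T(a+2W)}{\delta}\Big\rceil,\qquad G_0(a)=a+2W,\qquad G_{r+1}(a)=G_r^{\circ M(a)}(a+2W).$$

**Lemma 6.** *Each of (i), (ii) and (iii) implies $G_n(0)\le B$.*

*Proof.* Case (iii) is immediate.

In case (i), put $z=a+S$. Then $M(a)\le cz$ and $c\ge16W\ge16$. We claim that $G_{r+1}(a)+S\le A_r(c^2z)$. For $r=0$,
$$G_1(a)+S=z+2W(1+M(a))\le2c^2z.$$
Since $A_r$ at least doubles its argument and $2^{c-1}\ge c^2$, we have $A_r(c^2z)\le A_r^{\circ c}(z)$. The claim for $r$ then gives
$$G_{r+2}(a)+S\le A_r^{\circ cM(a)}(z+2W)\le A_r^{\circ c^2z}(c^2z)=A_{r+1}(c^2z).$$
Take $a=0$ and $r=n-1$ in the claim.

In case (ii), put $S'=S+2W+\lceil\log_2(4n/\delta)\rceil$ and $z=a+S'$. Since $A_j(t+1)\ge2A_j(t)$ for $j\ge1$, we have $M(a)\le A_j(z)$. We claim that $G_r(a)+S'\le A_{j+r}^{\circ3}(z)$. This holds for $r=0$ because $z+2W\le2z$. Inductively,
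$$G_{r+1}(a)+S'\le A_{j+r}^{\circ3M(a)}(2z)\le A_{j+r+1}\big(3A_j(z)\big)\le A_{j+r+1}^{\circ3}(z).$$
Hence $G_n(0)\le A_{j+n}^{\circ3}(S')\le A_{j+n+1}(S')$. $\square$

A *window of rank $r$* is an interval $[a,G_r(a))$. For $r\ge1$, it consists of $[a,a+2W)$ followed by $M(a)$ consecutive windows of rank $r-1$, its *children*.

Let $I_0=[0,G_n(0))$, and for $j<n$ let $I_{j+1}$ be a uniformly random child of $I_j$. Writing $I_j=[a_j,a_j')$, we have
$$a_{j+1}\ge a_j+2W,\qquad a_j'\ge a_n'=a_n+2W.$$

### B.2 The prior

Independently of the windows and of each other, the normals $h\in\mathcal H$ receive *levels* $L_h\in\{0,\dots,n\}$, whose laws are chosen in Section B.4. They also receive independent coefficients $\xi_h$, uniform on $[-1,1]$. If $\mathcal X$ is a basis, we instead orient the normals so that $h^\top x\in\{0,1\}$ and take $\xi_h$ uniform on $[-1,0]$. Define
$$\mu_j=\sum_{h:\,1\le L_h\le j}\xi_h\,2^{a_{L_h}+W}\,h,\qquad 0\le j\le n.$$
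The prior is the law of the instance $(0,\mu_n)$. By the choice of $W$,
$$\|\mu_j\|_{\mathcal X}\le J2^{a_j+W}\le\tfrac12\sigma_0\,2^{a_j+2W}.\tag{1}$$

Call an instance *small* if $\|\theta\|_{\mathcal X}\le1$ and $\|\mu\|_{\mathcal X}\le\sigma_02^{a_n'}$. Note that $\sigma_02^{a_n'}\ge1$. All $(0,\mu_j)$ are small, and by Lemma 6 all small instances satisfy the promise.

For an arm $x$, let
$$L(x)=\max\{L_h:h^\top x\ne0\},\qquad Y_x=\sum_{h:\,L_h=L(x)}\xi_h\,h^\top x .$$
Conditioning on the levels and on all but one contributing coefficient gives
$$\mathbb P(|Y_x|<2^{1-W})\le2^{1-W}/h_0\le\delta/K.\tag{2}$$
If $L(x)=i\ge1$ and $Y_x\le-2^{1-W}$, then (1) gives
$$x^\top\mu_n\le-2^{a_i+1}+\|\mu_{i-1}\|_{\mathcal X}\le-2^{a_i}.\tag{3}$$

### B.3 From records to unsafe pulls

**Coupling.** Let $\varrho$ be the length of a standard Gaussian vector in $\mathbb R^3$. Let $\Phi$ round real numbers to the nearest point of a grid with spacing $2\sigma\varrho$ and uniform offset. For fixed $s$, the error $\Phi(s)-s$ is $\sigma\varrho$ times an independent uniform variable on $[-1,1]$, so it has law $\mathcal N(0,\sigma^2)$. Since $\mathbb E[1/\varrho]=\sqrt{2/\pi}<1$, the map $\Phi$ is nonconstant on a given interval of length $l$ with probability at most $l/(2\sigma)$.

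At each round, generate the two observations by applying two fresh copies of $\Phi$ to the two means. Use the same maps and the same internal randomness on all instances. Let *run $j$* be the run on $(0,\mu_j)$.

Relative to a window $[a,a')$, a pull at depth $y$ is:

- *loud* if $y<a$;
- *silent* if $y\ge a'$ and both maps of its round are constant on $[-\sigma_02^{a'-y},\sigma_02^{a'-y}]$.

Zero pulls are silent.

Fix $j<n$ and a pull of run $j$. At most one child of $I_j$ contains its depth $y$. For a child with $a'\le y$, the pull fails to be silent with conditional probability at most $2\cdot2^{a'-y}$. The right endpoints are at least $2$ apart, so these probabilities sum to less than $3$. In expectation, the pull is thus neither loud nor silent for at most four children.

Given $I_j$, run $j$ is independent of the choice of $I_{j+1}$. By (1), its expected length is at most $T(a_j+2W)$. Therefore
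$$\mathbb P(\text{some pull of run }j\text{ is neither loud nor silent for }I_{j+1})\le\delta/n.\tag{4}$$

Choose $t_0$ so that run $n$ stops by round $t_0$ with probability at least $1-\delta$. Let $\mathcal G$ be the event that it does and that none of the events in (2) and (4) occurs. Then $\mathbb P(\mathcal G^c)\le3\delta$.

**The muted run.** Run the algorithm on $(0,\mu_n)$, but answer every pull of depth at least $a_n'$ as if both means were zero. Call the other pulls *heard*. Cut this run off after $t_0$ rounds, and append one heard pull of each arm.

A heard pull of $x$ is a *record* if $L(x)$ is positive and exceeds the level of every arm heard earlier. It is *marked* if $Y_x<0$. Let $R$ be the number of marked records.

**Lemma 7.** *In run $n$, $\mathbb P(N<R)\le5\delta$.*

*Proof.* Work on $\mathcal G$. Suppose that the largest level heard so far is $j<n$, and that the muted run agrees so far with runs $j,\dots,n$. This holds initially with $j=0$. The next pull, say of $x$ at depth $y$, is a pull of run $j$. It is therefore silent or loud for $I_{j+1}$.

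If it is silent, then $y\ge a_{j+1}'\ge a_n'$, so it is not heard. Under any small instance, both means lie in the interval where the maps are constant. Every small instance thus gives the same answer as the muted run.

If it is loud, it is heard, and $x^\top\mu_i=x^\top\mu_n$ for all $i\ge\max\{j,L(x)\}$. The agreement continues with the updated level. If the pull is also a marked record, then $y<a_{j+1}\le a_{L(x)}$. By (3), it is unsafe in run $n$.

The induction continues until level $n$ is heard or the algorithm stops. No record follows level $n$. Hence $N\ge R$ unless an appended pull is a record.

Suppose an appended pull is a record. Let $h^*$ be the first normal of maximal level, in a fixed ordering of $\mathcal H$. The algorithm stopped before hearing that level, so every arm it heard is orthogonal to $h^*$. Choose an arm $x^*$ and the sign of $h^*$ so that $x^{*\top}h^*=1$, and put
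$$\mu'=\mu_n-(x^{*\top}\mu_n)\,h^*.$$
By (1), the instances $(h^*,\mu')$ and $(-h^*,\mu')$ are small. They agree with $(0,\mu_n)$ on all heard pulls, and the other pulls are silent. The algorithm therefore returns the same action $\hat a$ on both.

On the first instance, $x^*$ is safe with reward $1$, so correctness requires $\hat a^\top h^*\ge1-\varepsilon$. On the second, $0$ is safe, so correctness requires $\hat a^\top h^*\le\varepsilon$. The algorithm errs on at least one.

Both instances are functions of the prior variables alone. Given those variables, each error has probability at most $\delta$. Adding $\mathbb P(\mathcal G^c)$ proves the lemma. $\square$

### B.4 Counting records

We no longer condition on $\mathcal G$. Fix the windows, the rounding maps and the internal randomness. Say that a heard pull of $x$ *reveals* the variables of all normals with $h^\top x\ne0$.

The answers in the muted run depend only on revealed variables. Given the past, the unrevealed variables therefore keep their independent prior laws. At a record, $Y_x$ involves only newly revealed coefficients. Given the past and the new levels, the record is thus marked with probability $\underline p$.

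**Proof of (b).** Take the levels uniform on $[n]$. Whenever a heard arm leaves the span of the earlier heard arms, it reveals a new normal, because some hyperplane spanned by arms contains that span and avoids the new arm. So at least $d\ge n$ pulls reveal something.

Consider the event that, for each $i\le n$, all normals newly revealed by the $i$-th such pull have level $i$ and the resulting record is marked. Each step has conditional probability at least $\frac12n^{-s}$ when it reveals $s$ normals. At most $J$ normals are revealed in total, so $\mathbb P(R\ge n)\ge2^{-n}n^{-J}$. Lemma 7 completes the proof. $\square$

**Proof of (a).** By linear programming duality, there are weights $\pi_h\ge0$ with
$$\sum_h\pi_h=\kappa,\qquad\sum_{h:\,h^\top x\ne0}\pi_h\le1\quad\text{for every arm }x.$$
Choose a nonincreasing $\psi:(0,\infty)\to[n]$ that maps a standard exponential variable to law $Q$, and set $\psi(\infty)=0$. Let $L_h=\psi(E_h)$, where the clocks $E_h$ are independent exponentials of rates $\pi_h$. Clocks are revealed together with levels.

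The *mass* of a pull is the total weight of the normals it newly reveals. Each mass is at most $1$, and the masses sum to $\kappa$. Given the past, the smallest clock revealed by a pull of mass $\omega$ is exponential of rate $\omega$.

First consider a fixed list of masses. We claim that replacing an adjacent pair $(\omega,\omega')$ by
$$\big(\min\{1,\omega+\omega'\},\ (\omega+\omega'-1)_+\big)$$
makes the number of marked records stochastically smaller. Assume $\omega+\omega'>0$, since otherwise nothing changes.

Condition on the smallest clock $s$ before the pair and on the smaller clock $E$ within the pair. The replacement changes neither the law of $E$ nor the state after the pair. If $\psi(E)\le\psi(s)$, the pair yields no record. Otherwise it yields one or two, and by memorylessness it yields two with probability
$$\frac{\omega\omega'}{\omega+\omega'}\int_De^{-\omega z}\,dz,\qquad D=\{z>0:\ \psi(s)<\psi(E+z)<\psi(E)\}.$$
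The replacement preserves $\omega+\omega'$, does not decrease $\omega$, and does not increase $\omega\omega'$. So it does not increase this probability, which proves the claim.

Call $(1,\dots,1,r-\lfloor r\rfloor)$ the *greedy list* of total mass $r$. Applying the replacement from left to right turns any mass followed by a greedy list into a greedy list, up to zero masses.

Now return to adaptive masses and fix $i$. Let $\Psi_t$ be the conditional probability, after $t$ pulls, of ending with at least $i$ marked records if the remaining mass were revealed in a greedy list. By the previous paragraph, $\mathbb E[\Psi_{t+1}\mid\text{past}]\ge\Psi_t$ whatever mass is chosen next. The sequence has at most $t_0+K$ pulls, so $\mathbb P(R\ge i)\ge\Psi_0$.

The initial greedy list begins with $k$ unit masses, which produce $k$ independent draws from $Q$. Hence $\Psi_0\ge\mathbb P(R_Q\ge i)$, and Lemma 7 gives the tail bound. Since $R_Q\le\min\{n,k\}$, summing over $i$ gives
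$$U\ge\mathbb ER_Q-6\delta\min\{n,k\}.\tag{5}$$

Finally, put $\rho=k^{-1/n}$ and choose $Q$ with $Q(\{j,\dots,n\})=\rho^{j-1}$. The value $j$ is a record exactly when some draw is at least $j$ and the first such draw equals $j$. This has probability at least $(1-\rho)(1-e^{-k\rho^{j-1}})$. Since $1-\rho\le\ln(1/\rho)$,
$$\sum_{j=1}^n(1-\rho)\,e^{-k\rho^{j-1}}\le\int_1^\infty\frac{e^{-u}}u\,du<\frac14.$$
Thus $\mathbb ER_Q\ge\underline p\,(F(n,k)-\frac14)$. $\square$

## C Proofs of the Corollaries

**Corollary 3.** For the upper bound, apply Theorem 1 with $\ell=\max\{\lambda,\alpha_v(B)\}$.

For the lower bound, set $n=v+1$. If $B\ge A_v(c^2S)$, Theorem 2(b) gives $\mathbb P(N>v)>\delta$, a contradiction. Hence $S\ge\alpha_v(B)/c^2$.

For a basis with $d\ge(4n)^n$, use the law $Q$ from the end of Section B.4 instead. Since $R_Q\le n$,
$$\mathbb P(R_Q=n)\ge\mathbb ER_Q-(n-1)\ge\tfrac34-nd^{-1/n}\ge\tfrac12.$$
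Theorem 2(a) then gives the same contradiction for $\delta<1/12$. $\square$

**Corollary 4.** For the upper bound, apply Theorem 1(a) with an optimal cover, $v=n$ and $\ell=\max\{2,\lambda\}$.

For the lower bound,
$$B>A_{n-1}(2)=A_{n-2}(A_{n-2}(2))\ge A_{n-2}(c^2S),$$
so Theorem 2(a) applies with $n-1$ levels. It remains to use $F(n-1,k)\ge F(n,\kappa)-1-\ln2$. $\square$

**Corollary 5.** Theorem 1(b) gives the achievability statements.

For the converse, take $Q$ uniform on $[n]$ and let $n\to\infty$. The probability of a tie vanishes. Without ties, the events that draw $i$ is a record are independent with probabilities $1/i$ (Rényi, 1962). Hence $\mathbb ER_Q\to\underline pH_k$, and (5) gives the bound on $U$. For symmetric sets,
$$\mathbb P(R_Q=0)\to\prod_{i\le k}\Big(1-\frac1{2i}\Big)=4^{-k}\binom{2k}{k}\le\frac1{\sqrt{\pi k}},$$
and Theorem 2(a) with $i=1$ bounds the probability of making no unsafe pull.

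Finally, $1+\ln\kappa-H_k\le1+\ln(k+1)-H_k\le\ln2$. The limiting gap for symmetric sets is therefore at most $\frac12\ln2<0.35$. $\square$
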